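# A Direct Proof of the AdaCost Misclassification Cost Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Stolfo, Zhang and Chan proved that the training misclassification cost of AdaCost is at most the total cost of the sample times the product of the normalization factors. Their proof introduces an auxiliary classifier and compares it with the actual one in a separate lemma. We give a proof of a few lines that needs neither. Writing the two values of the cost adjustment function as $a-b$ and $a+b$ yields a closed formula for the product, from which the bound can be read off term by term.

## 1 Introduction

AdaBoost, due to Freund and Schapire [2], has a very short training error analysis. In the version of Schapire and Singer [9], one unravels the weight updates and finds the vote of the ensemble in the exponent. A misclassified example then has a non-negative exponent, and the bound follows.

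Fan, Stolfo, Zhang and Chan [1] designed AdaCost for problems where some mistakes cost more than others. It multiplies the exponent of each update by one of two cost-dependent numbers, according to whether the weak hypothesis is right or wrong. The multiplier of a given example therefore changes from round to round, and the unraveled exponent is no longer a multiple of the vote. This is the difficulty in their main result, Theorem 1 of [1], and their Lemma 1 is there to overcome it.

We remove the difficulty by splitting the update exponent into its odd and even parts, as a function of the weak prediction. Summed over the rounds, the odd part is a multiple of the vote, as in AdaBoost. The even part is non-negative whatever the weak hypotheses predict. The AdaBoost calculation then proves the theorem directly.

Section 2.1 fixes the notation and reviews earlier work. Section 2.2 contains the entire proof, which uses no outside result. Sections 2.3 to 2.5 draw consequences from it.

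## 2 Analysis of AdaCost

### 2.1 Setting and Difference from Earlier Proofs

Figure 1 gives the algorithm. We write $[\![\pi]\!]$ for the indicator of a statement $\pi$.

---

- Input: examples $(x_i,c_i,y_i)$, $i=1,\dots,m$, with $x_i\in\mathcal X$, costs $c_i\ge0$ and labels $y_i\in\{-1,+1\}$, and cost adjustment functions $\beta_+,\beta_-$.
- Set $D_1(i)=c_i/d$, where $d=\sum_j c_j>0$.
- For $t=1,\dots,T$:
  1. Obtain a weak hypothesis $h_t:\mathcal X\to\mathbb R$ and a weight $\alpha_t$.
  2. Let $\beta_t(i)$ be $\beta_+(c_i)$ if $y_ih_t(x_i)>0$, and $\beta_-(c_i)$ otherwise.
  3. With $Z_t$ chosen to make $\sum_iD_{t+1}(i)=1$, set
  $$D_{t+1}(i)=\frac{D_t(i)\exp\big(-\alpha_ty_ih_t(x_i)\beta_t(i)\big)}{Z_t}.$$
- Return $H(x)=\operatorname{sign}f(x)$, where $f(x)=\sum_t\alpha_th_t(x)$.

**Figure 1:** The AdaCost algorithm of [1]

---

The value of $\beta_t(i)$ is immaterial when $h_t(x_i)=0$. A tie $f(x_i)=0$ may be broken in any way or counted as a mistake.

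Our assumptions are
$$\alpha_t\ge0\qquad\text{and}\qquad 0\le\beta_+(c_i)\le\beta_-(c_i).$$
All of them are made in [1]. The sign conditions are in its Section 2.1, and $\beta_+\le\beta_-$ is the hypothesis of the lemma on which its theorem rests. The proof there also uses $D_1(i)=c_i/d$. We do not need the further requirement in [1] that $\beta_+$ and $\beta_-$ be monotone.

Fan et al. form an auxiliary classifier $H'$ from the label-dependent vote $f'(x_i)=\sum_t\alpha_th_t(x_i)\beta_t(i)$. Their lemma says that $H$ is right whenever $H'$ is. To prove it, they separate the correct rounds from the wrong ones, determine the sign of each partial sum, replace $\beta_-$ by $\beta_+$ in one of them, recombine the sums and divide by $\beta_+$. They then apply the Schapire–Singer argument to $H'$ and transfer the result to $H$.

Landesa-Vázquez and Alba-Castro [4], Nikolaou et al. [5], and Petrides and Verbeke [6] have since compared AdaCost with many other cost-sensitive boosters. Among these, the AdaC1 algorithm of Sun et al. [10] uses the same multiplier in correct and wrong rounds, so the difficulty does not arise. Iosifidis et al. [3] do use an outcome-dependent multiplier, but state the corresponding bound after unraveling, without arguing the comparison with the vote. We know of no earlier proof of the AdaCost bound other than the original.

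The theorem below is due to Fan et al., and the unraveling step to Schapire and Singer. Our contribution is the substitution that makes $H'$ and the lemma unnecessary.

### 2.2 Upper Bound on the Training Cost

**Theorem 1 (Fan et al. [1]).** *If $\alpha_t\ge0$ for all $t$ and $0\le\beta_+(c_i)\le\beta_-(c_i)$ for all $i$, then*
$$\sum_ic_i[\![H(x_i)\ne y_i]\!]\ \le\ d\prod_{t=1}^TZ_t .$$

**Proof:** Write $\beta_+(c_i)=a_i-b_i$ and $\beta_-(c_i)=a_i+b_i$. By assumption $a_i,b_i\ge0$. For either sign of $y_ih_t(x_i)$, the update reads
$$Z_tD_{t+1}(i)=D_t(i)\exp\Big(b_i\alpha_t|h_t(x_i)|-a_iy_i\alpha_th_t(x_i)\Big).\tag{1}$$
Apply this for $t=1,\dots,T$, starting from $D_1(i)=c_i/d$, and sum over $i$. Since $\sum_iD_{T+1}(i)=1$,
$$d\prod_tZ_t=\sum_ic_i\exp\Big(b_i\sum_t\alpha_t|h_t(x_i)|-a_iy_if(x_i)\Big).\tag{2}$$
Every term on the right is non-negative. If $H(x_i)\ne y_i$, then $y_if(x_i)\le0$, so the $i$-th term is at least $c_i$. ∎

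The proof consists of two identities and one sign check. It never partitions the rounds or compares two classifiers. It also divides by no multiplier, so the case $\beta_+(c_i)=0$, which the argument in [1] passes over, needs no separate treatment. For $a_i=1$ and $b_i=0$ it becomes the usual proof for AdaBoost, step for step. The only additional work for AdaCost is to carry along one non-negative term.

### 2.3 Choice of $\alpha_t$

The explicit bound of [1] follows by the convexity estimate of [9]. We include this step for completeness and claim nothing new in it.

**Corollary 1.** *In the setting of Theorem 1, let $u_{t,i}=y_ih_t(x_i)\beta_t(i)$ lie in $[-1,1]$, let $r_t=\sum_iD_t(i)u_{t,i}$ lie in $[0,1)$, and take $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$. Then the training cost of $H$ is at most $d\prod_t\sqrt{1-r_t^2}$.*

**Proof:** Convexity gives $e^{-\alpha u}\le\cosh\alpha-u\sinh\alpha$ for $|u|\le1$. Since $\tanh\alpha_t=r_t$, averaging under $D_t$ gives
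$$Z_t\le\cosh\alpha_t-r_t\sinh\alpha_t=\sqrt{1-r_t^2}.$$
Now apply Theorem 1. ∎

The condition $r_t\ge0$ is just the standing assumption $\alpha_t\ge0$.

### 2.4 Example

The experiments in [1] use costs in $[0,1]$ and $\beta_\pm(c)=(1\mp c)/2$, so that $a_i=1/2$ and $b_i=c_i/2$. Suppose the weak hypotheses take values $\pm1$ and $A=\sum_t\alpha_t>0$. In terms of the normalized margins $\rho_i=y_if(x_i)/A$, Eq (2) becomes
$$d\prod_tZ_t=\sum_ic_i\exp\Big(\frac A2\,(c_i-\rho_i)\Big).$$
The bound thus charges at least the full cost of every example whose margin does not exceed its cost, even if that example is classified correctly. Sums of this form, with one target margin shared by all examples, appear in the work of Schapire et al. [8] and Rätsch and Warmuth [7]. Here each example has its own cost as its target.

### 2.5 Applying the Proof to Other Boosting Algorithms

The proof needs $a_i$ to be the same in every round, but $b_i$ may vary. Suppose that each example has a number $a_i\ge0$ such that its multiplier $\beta_t(i)$ is at most $a_i$ in correct rounds and at least $a_i$ in wrong ones. Then Eq (1) holds with $b_{t,i}=|\beta_t(i)-a_i|$ in place of $b_i$. The first term in the exponent of Eq (2) becomes $\sum_tb_{t,i}\alpha_t|h_t(x_i)|\ge0$, and the bound follows as before.

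For instance, the multiplier of AdaCC1 [3] is $1$ in correct rounds and at least $1$ in wrong ones. Taking $a_i=c_i=1$ proves the training error bound stated for that algorithm.

## 3 Conclusion

We have proved the AdaCost training cost bound at full strength, without the auxiliary classifier or the comparison lemma. Once the two multipliers are expressed through their mean and half their difference, the product of the normalization factors has a closed form in terms of the actual vote. The theorem follows by inspection of that formula, which also gives the exact slack in the bound.
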